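# Sparse Topic Modeling Near Zero: A Noise Floor, Optimal Confidence Intervals, and Minimal Signal Strength

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Estimation and inference for the small entries of a sparse topic model are studied, with $n$ documents of length $N$ and a vocabulary of size $p$. The model is assumed to be balanced and well conditioned, with anchor words and bounded sparsity, and each topic must often occur without any given few other topics. The number of topics may grow up to a small multiple of $p$, and we assume $n\ge p\log n$ and $\log n\lesssim N\le e^n$. An entry of size $t$ of the row-normalized word-topic matrix is shown to admit a confidence interval of length of order $\sqrt{(t+\rho)p\log n/(nN)}$, simultaneously over all entries. Here $\rho=(\sqrt N+\alpha N)^{-1}$, and $\alpha$ is the mass of the anchor words in a topic. When $p(\alpha+N^{-1/2})$ is at least a fixed power of $n$, a matching minimax lower bound shows that the floor $\rho$ is unavoidable, although it is absent when the topic weights are known. The signal strengths needed to recover the supports of both factors follow. With few anchor words, the smallest detectable word-topic entry scales as $N^{-3/4}$ rather than $N^{-1/2}$.

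**KEYWORDS:** Anchor words; Confidence intervals; Minimax lower bound; Sparsity; Topic modeling

## 1. Introduction

A fitted topic model is often read through its zeros. One asks whether a word belongs to a topic, whether it belongs to that topic alone, and whether a document touches a topic at all. The answers depend on how accurately small entries can be estimated, and a global error bound says little about this.

In the probabilistic latent semantic indexing (pLSI) model of Hofmann (1999), the expected word frequencies form a matrix
$$D^*=AW.$$
The columns of the word-topic matrix $A\in\mathbb R^{p\times K}$ and of the topic-document matrix $W\in\mathbb R^{K\times n}$ are probability vectors. Document $i$ consists of $N$ independent draws from column $i$ of $D^*$. The factors are identified by anchor words, which are words used by a single topic (Donoho and Stodden 2004; Arora, Ge, and Moitra 2012).

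Wu, Zhang, and Cai (2022) developed estimators and confidence intervals for the case where both factors are sparse. Their method rests on the fact that a word of probability zero is never observed. They use the observed zeros to screen the supports of $A$ and $W$, and they carry out inference without de-biasing. Their guarantees require the nonzero entries of $D^*$ to be large and the other words to be well separated from the anchor words.

This article determines how far such signal conditions can be relaxed, and how short a confidence interval can be near zero. The two factors interact. To certify that a word is absent from topic $k$, one examines documents that cover $k$ and none of the other topics of that word. A document of length $N$, however, can hide a topic of weight about
$$\rho=\frac1{\sqrt N+\alpha N},$$
where $\alpha$ is the total mass of that topic's anchor words. The hidden weights produce a background count. We show that the mean of this background can be subtracted, while its fluctuation cannot be avoided.

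### 1.1. Related Work

Minimax rates for $A$ under global losses were obtained, up to logarithmic factors, by Ke and M. Wang (2024) and Bing, Bunea, and Wegkamp (2020a). Bing, Bunea, and Wegkamp (2020b) and Wu, Zhang, and Cai (2022) treated sparse $A$.

The closest entrywise result is Theorem 3 of Ke and J. Wang (2024). For fixed $K$ and well-separated topics, it bounds the relative error of every row of $A$ by a multiple of $\sqrt{p\log n/(nN)}$. It allows short documents and unequal word frequencies and needs no sparsity, but it does not improve at small entries of a row. Fan, Ke, and Shi (2026) extended the analysis of this estimator to growing $K$.

For $W$, Bing et al. (2022) proved that the maximum likelihood estimator retains the true zeros under an incoherence condition. Proposition 1 of Bing, Bunea, and Wegkamp (2020a) shows that $A$ and $W$ are in general not orthogonal parameters. Our lower bound shows that, near zero, not knowing $W$ changes the rate of convergence for $A$.

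### 1.2. Contribution

The results hold under the assumptions of Section 2, and the lower bounds for $A$ also require condition (5). There are three contributions.

First, we find the minimax rate for entries of every size. The lower bound mixes over documents that may or may not contain a faint second topic. The cited lower bounds of Bing, Bunea, and Wegkamp (2020b) hold $W$ fixed, and no argument with fixed $W$ can produce the floor $\rho$.

Second, we construct simultaneous confidence intervals whose lengths attain this rate. They adapt to the anchor mass and to the size of the entry. They need no lower bound on the nonzero entries of either factor.

Third, we obtain the minimal signal strengths for support recovery. For $W$, the threshold has order $\min\{\sqrt{\log n/N},\ \log n/(\alpha N)\}$. For the row-normalized $A$, with no lower bound on the nonzero weights, the thresholds are as follows. "Avoidance" refers to Assumption 4.

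| Setting | Order of the smallest detectable entry |
|---|---|
| Without avoidance | $\sqrt{p\log n/n}\;N^{-1/2}$ |
| Avoidance, $\alpha\le N^{-1/2}$ | $\sqrt{p\log n/n}\;N^{-3/4}$ |
| Avoidance, $\alpha\ge N^{-1/2}$ | $\sqrt{p\log n/(\alpha n)}\;N^{-1}$ |
| Avoidance, $W$ known | $(p\log n/n)\;N^{-1}$ |

### 1.3. Organization

Section 2 states the model and Section 3 describes the algorithms. Section 4 gives the upper and lower bounds for estimation, and Section 5 treats confidence intervals. Section 6 discusses limitations. All proofs are in the Appendix.

## 2. Problem Formulation

### 2.1. Notations

We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$ and $x\wedge y=\min(x,y)$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $e_j$ is a canonical basis vector. A maximum over an empty set is zero.

An integer $s\ge2$ and a number $0<\kappa\le1/100$ are fixed throughout. All constants, including those hidden in $\asymp$, depend only on $(s,\kappa)$. Unnumbered constants $c,C$ may change from line to line.

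### 2.2. Model Setup

We observe independent count vectors with distributions $\mathrm{multi}(N,D^*_{\cdot i})$, $i\in[n]$. Let $P_k$ be the set of words $j$ with $\mathrm{supp}(A_{j\cdot})=\{k\}$.

*Assumption 1 (Anchor mass).* For every $k$, $\sum_{j\in P_k}A_{jk}\ge\alpha$.

*Assumption 2 (Balance and conditioning).* The numbers $\frac pK\|A_{j\cdot}\|_1$ and $\pi_k=\frac Kn\|W_{k\cdot}\|_1$ lie in $[\kappa,1/\kappa]$. The smallest eigenvalues of $\frac pKA^\top A$ and $\frac KnWW^\top$ are at least $\kappa$.

*Assumption 3 (Sparsity).* Each row of $A$ and each column of $W$ has at most $s$ nonzero entries.

*Assumption 4 (Avoidance).* For every $k$ and every $T\subset[K]\setminus\{k\}$ with $|T|\le s$, at least $\kappa n/K$ documents satisfy $W_{ki}\ge\kappa$ and $W_{li}=0$ for all $l\in T$.

For $\kappa K/p\le\alpha\le\kappa$ and $0\le b\le\kappa$, let $\Theta(\alpha,b)$ consist of the pairs $(A,W)$ that satisfy Assumptions 1–4 and whose nonzero weights $W_{ki}$ are all at least $b$. The choice $\alpha=\kappa K/p$ asks for just one anchor word per topic. The choice $b=0$ imposes no signal condition. Up to constants, Assumption 2 is Assumptions 2–4 of Wu, Zhang, and Cai (2022).

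We work in the regime
$$2\le K\le p/C_0,\qquad n\ge\max(3,\,p\log n),\qquad C_0\log n\le N\le e^n,\tag{1}$$
where $C_0$ is a sufficiently large constant. Put
$$L=\log n,\qquad\delta=\sqrt{\frac{pL}{nN}},\qquad\rho=\frac1{\sqrt N+\alpha N},\qquad\Lambda(u)=N(u^2+\alpha u).$$
The function $\Lambda$ measures the information in one document about a topic of weight $u$. Directly from these definitions and (1),
$$\delta^2\le1/N\le2\rho,\qquad\Lambda(\rho)\le1,\qquad u/\rho\le\Lambda(u)+1.\tag{2}$$

It is convenient to rescale the factors as $B_{jk}=\frac pK\pi_kA_{jk}$ and $V_{ki}=W_{ki}/\pi_k$. Then $D^*=\frac KpBV$, each row of $V$ sums to $n/K$, and $f_j=\sum_kB_{jk}\in[\kappa^2,\kappa^{-2}]$. Our main target is
$$\tilde A_{jk}=B_{jk}/f_j=\mathbb P(\text{topic }k\mid\text{word }j).$$
This is the row-normalized matrix used by Wu, Zhang, and Cai (2022). It has the same support as $A$, and $\tilde A_{jk}\asymp\frac pKA_{jk}$.

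*Remark 1.* Assumption 4 is a quantitative form of the disjunctness condition of Kautz and Singleton (1964). It holds with high probability in the sparse simulation design of Wu, Zhang, and Cai (2022), where each document draws $s$ topics with replacement and normalizes independent uniform weights. With probability at least $(s+1)^{1-s}/(2K)$, the first topic drawn is $k$, its raw weight exceeds $1/2$, and the other topics avoid $T$. A Chernoff bound and a union bound then give Assumption 4 under (1), for $\kappa\le(s+1)^{1-s}/4$.

## 3. Methodologies

Order the words of each document at random and split them into independent blocks. Four blocks have length $N_0=\lfloor N/8\rfloor$, and their frequency matrices are $D^{(1)},\dots,D^{(4)}$. Let $R=\lceil\log_2\log N\rceil+1$. For each $r\in[R]$, two more blocks have length $N_r=\lfloor2^{r-R}N/8\rfloor$. The total length is at most $N$.

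The tuning constants $C_1,C_2,\dots$ are taken sufficiently large. If a step is undefined, the output is arbitrary.

### 3.1. Initial Estimates

The starting point is a set of estimates with the usual accuracy. They are constructed in Section A.1.

*Proposition 3.1.* Suppose that (1) and Assumptions 1 and 2 hold. From $D^{(1)},D^{(2)},D^{(3)}$ one can compute in polynomial time $\hat f,\hat B,\hat V$ and vectors $g_1,\dots,g_K\in\mathbb R^p$ with the following property. With probability at least $1-n^{-2}$, after relabeling the topics, for all indices,
$$|\hat f_j-f_j|\le C_1\delta,\qquad|\hat B_{jk}-B_{jk}|\le C_1\delta,\qquad|\hat V_{ki}-V_{ki}|\le C_1\sqrt{L/N},$$
$$\|g_k\|_\infty\le C_1,\qquad|g_k^\top D^*_{\cdot i}-V_{ki}|\le C_1\delta.$$

From these estimates define
$$B^\pm_{jk}=(\hat B_{jk}\pm C_1\delta)_+,\qquad J_k^0=\{j:B^-_{jk}\ge\kappa^2/2\},\qquad\mathcal C_k=\{i:\hat V_{ki}\ge\kappa^2/2\}.$$

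### 3.2. Recovery of the Word-Topic Matrix A

Suppose that we pool a set $S$ of documents. The expected pooled frequency of word $j$ is proportional to
$$\mu_j=\sum_lB_{jl}G_l,\qquad G_l=\frac Kn\sum_{i\in S}V_{li}.\tag{3}$$
To estimate $B_{jk}$ accurately, we want $G_l$ to be small for the other topics $l$ of word $j$. What remains must be subtracted. This is possible because the anchor words give $G_l=\min_j\mu_j/B_{jl}$, where the minimum is over $j$ with $B_{jl}>0$.

Better bounds on $B$ give better lists of possible anchor words. These give cleaner pools, which improve the bounds on $B$ again. In the algorithm, a *pair* is any $(k,T)$ with $T\subset[K]\setminus\{k\}$ and $|T|\le s$.

**Algorithm 1** Confidence Intervals for $\tilde A$

Set $\underline B=B^-$. For $r=1,\dots,R$, let $X,X'$ be the frequency matrices of the two blocks of length $N_r$, put $\delta_r=C_3\sqrt{pL/(nN_r)}$, and perform Steps 1–4.

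1. For each $l$, let $J_l=\{j\in J_l^0:\underline B_{jk}=0\text{ for all }k\ne l\}$, and compute
$$\xi_{li}=g_l^\top X_{\cdot i},\qquad\zeta_{li}=\frac p{K|J_l|}\sum_{j\in J_l}X_{ji}.$$

2. For each pair $(k,T)$, consider the documents $i\in\mathcal C_k$ with $\max_{l\in T}\xi_{li}\le C_2/\sqrt{N_r}$. Let $S(k,T)$ consist of the $n_0=\lceil\kappa n/(4K)\rceil$ of them with the smallest values of $\max_{l\in T}\zeta_{li}$.

3. For each pair, compute $Y_j=\frac pn\sum_{i\in S(k,T)}X'_{ji}$ and
$$\mu_j^\pm=(\sqrt{Y_j}\pm\delta_r)_+^2,\qquad G_l^-=\min_{j\in J_l^0}\frac{\mu_j^-}{B^+_{jl}},\qquad G_l^+=\min_{j\in J_l^0}\frac{\mu_j^+}{B^-_{jl}}.$$

4. With each fraction computed from its own pair $(k,T)$, set
$$\underline B_{jk}=\min_T\frac{\big(\mu_j^--\sum_{l\in T}B^+_{jl}G_l^+\big)_+}{G_k^+},\qquad\overline B_{jk}=\min_T\frac{\mu_j^+-\sum_{l\in T}B^-_{jl}G_l^-}{G_k^-}.$$

After round $R$, output
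$$\mathrm{CI}_{jk}=\left[\frac{\underline B_{jk}}{\hat f_j+C_1\delta},\ \frac{\overline B_{jk}}{\hat f_j-C_1\delta}\right].$$
The point estimator $\hat M_{jk}$ is the left endpoint.

*Remark 2.* The algorithm uses neither $\alpha$ nor $b$. There are at most $K^{s+1}$ pairs, so it runs in polynomial time for fixed $s$. The minimum-ratio identity is familiar from mixture proportion estimation (Blanchard, Lee, and Scott 2010). Using fresh data in each round is a standard device for alternating methods (Jain, Netrapalli, and Sanghavi 2013).

### 3.3. Recovery of the Support of W

**Algorithm 2** Topic Detection

1. Using the final $\underline B$, compute $J_l$ and $\zeta_{li}$ as in Step 1 above, with $D^{(4)}$ in place of $X$.
2. Let $\hat\varepsilon_l=\max\{\overline B_{jk}:j\in J_l,\ k\ne l\}$.
3. Put $(l,i)$ in $\hat S_W$ if
$$\hat V_{li}>C_1\sqrt{L/N}\qquad\text{or}\qquad\zeta_{li}>\frac{2\hat\varepsilon_l}\kappa+C_4\frac{pL}{K|J_l|N}.$$

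## 4. Theoretical Results on Estimation

To measure accuracy on entries of size at most $t\in(0,1]$, define
$$\mathcal L_t(M,\tilde A)=\min_\sigma\max_{j,k}\big|M_{j\sigma(k)}\wedge t-\tilde A_{jk}\wedge t\big|,$$
where $\sigma$ ranges over permutations of $[K]$. Support recovery is also understood up to relabeling. The rates are expressed through
$$\varphi_c(t)=\delta\sqrt{t+\rho e^{-c\Lambda(b)}}+\delta^2.\tag{4}$$

### 4.1. Upper Bounds for Recovering A

*Theorem 4.1.* Assume (1) and let $(A,W)\in\Theta(\alpha,b)$. With probability at least $1-1/n$, the following statements hold.

(i) $\mathcal L_t(\hat M,\tilde A)\le C\min\{t,\varphi_c(t)\}$ for all $t\in(0,1]$.

(ii) After relabeling, $\{(j,k):\tilde A_{jk}\ge C\varphi_c(0)\}\subset\mathrm{supp}(\hat M)\subset\mathrm{supp}(A)$.

*Remark 3.* For a word with $\tilde A_{j\cdot}=(1-a)e_k+ae_l$, the separation condition in Theorem 4.1 of Wu, Zhang, and Cai (2022) requires $a\gtrsim K^2\delta$. Thresholding an estimator with entrywise error $\delta$ requires $a\gtrsim\delta$. Under Assumption 4, part (ii) needs only $a\ge C\delta\sqrt\rho$, and $\sqrt\rho\le N^{-1/4}$.

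### 4.2. Upper Bounds for Recovering W

*Theorem 4.2.* Assume (1) and let $(A,W)\in\Theta(\alpha,0)$. With probability at least $1-1/n$, after relabeling,
$$\{(k,i):\Lambda(W_{ki})\ge C\log n\}\subset\hat S_W\subset\mathrm{supp}(W).$$

*Remark 4.* No signal condition on $A$ is needed, so the anchor words themselves need not be recoverable. For comparison, apply the condition of Wu, Zhang, and Cai (2022) on the nonzero entries of $D^*$ to an anchor word. It forces $b\gg\sqrt{Kp/N}\,\log(np)$, and hence $\Lambda(b)\gg Kp\log^2n$.

### 4.3. Lower Bounds

The lower bounds for $A$ use the additional condition
$$p(\alpha+N^{-1/2})\ge n^\kappa.\tag{5}$$
It supplies enough competing words to account for the factor $\log n$.

*Theorem 4.3.* Assume (1) and (5).

(i) For every $t\in(0,1]$,
$$\inf_M\sup_{\Theta(\alpha,b)}\mathbb P\Big(\mathcal L_t(M,\tilde A)\ge c\min\{t,\varphi_C(t)\}\Big)\ge\frac34,$$
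where the infimum is over all estimators.

(ii) Every estimator of $\mathrm{supp}(A)$, or of the set of anchor words, fails with probability at least $3/4$ at some point of $\Theta(\alpha,b)$ where all nonzero entries of $\tilde A$ are at least $c\varphi_C(0)$.

(iii) If Assumption 4 is dropped, then (ii) holds with $c\delta$ in place of $c\varphi_C(0)$.

The order $\delta$ in part (iii) is attained by thresholding $\hat B$ from Proposition 3.1.

*Theorem 4.4.* Assume (1), $b>0$ and $\Lambda(b)\le c\log n$. Every estimator of $\mathrm{supp}(W)$ fails with probability at least $3/4$ at some point of $\Theta(\alpha,b)$, even if it is given $A$.

Combining these theorems with (2) gives the following.

*Corollary 4.1.* Under (1) and (5), the minimax rate in probability for $\mathcal L_t$ over $\Theta(\alpha,0)$ is
$$\min\left\{t,\ \sqrt{\Big(t+\frac1{\sqrt N+\alpha N}\Big)\frac{p\log n}{nN}}\right\},$$
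and the signal threshold for recovering $\mathrm{supp}(A)$ has order $\delta\sqrt\rho$. Under (1), the threshold for recovering $\mathrm{supp}(W)$ is $\Lambda(b)\asymp\log n$.

*Remark 5.* If $W$ is known, the minimax rate is $\min\{t,\delta\sqrt t\}$ and the support threshold is $\delta^2$; see Sections A.3 and A.5. Thus $\rho$ is the price of not knowing $W$. By Theorem 4.1, this price disappears once $\Lambda(b)\ge C\log(2+\rho/\delta^2)$.

## 5. Statistical Inference for A

*Theorem 5.1.* Assume (1) and let $(A,W)\in\Theta(\alpha,b)$. With probability at least $1-1/n$, after relabeling, the intervals of Algorithm 1 satisfy
$$\tilde A_{jk}\in\mathrm{CI}_{jk}\quad\text{and}\quad|\mathrm{CI}_{jk}|\le C\varphi_c(\tilde A_{jk})\qquad\text{for all }j,k.$$

The intervals are therefore valid over the largest class $\Theta(\kappa K/p,0)$, and they shorten automatically on the smaller classes. The next result limits how short any simultaneously valid intervals can be at zero.

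*Theorem 5.2.* Assume (1) and (5). For every family of random intervals indexed by $(j,k)$, there is a point of $\Theta(\alpha,b)$ at which the following event has probability at most $1/4$: after some relabeling, all intervals cover their entries, and all intervals at zero entries are shorter than $c\varphi_C(0)$.

*Remark 6.* Since $A_{jk}=KB_{jk}/(p\pi_k)$, the interval $\frac Kp[\kappa\underline B_{jk},\kappa^{-1}\overline B_{jk}]$ covers $A_{jk}$. At a zero entry its length is at most $C\frac Kp\varphi_c(0)$. This complements Theorem 5.1 of Wu, Zhang, and Cai (2022), which concerns nonzero entries under their signal conditions.

## 6. Discussion

Exact zeros make the small entries of a topic model easier to estimate than the large ones. The gain is limited by how well a single document reveals that a topic is absent. As a result, the optimal accuracy near zero depends on the document length and on the anchor mass, and not only on the total number of words $nN$.

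Some questions remain. The bounds match up to constant factors when $b=0$, but for large $\Lambda(b)$ the constants in the exponent of (4) differ. The sparsity level is fixed, and the tuning constants are theoretical. We have not treated corpora with $n<p\log n$ or with very unequal word frequencies.

## Appendix: Proofs

An event is called *likely* if its conditional probability, given the blocks used earlier, is at least $1-n^{-s-5}$. Since $p,K,R\le n$, the upper bounds use $O(n^{s+3})$ likely events, and Proposition 3.1 uses $O(n^2)$. The stated probabilities then follow from a union bound. The constant $C_0$ is chosen last. By (1), we have $n/K\ge C_0L$, and $n$, $N$ and $p/K$ may be assumed large.

### A.1. Proof of Proposition 3.1

The squared spectral norm of a nonnegative matrix is at most the product of its largest row sum and its largest column sum. With Assumption 2, this shows that the $K$ nonzero singular values of $B$, $V$ and $D^*$ have orders $\sqrt{p/K}$, $\sqrt{n/K}$ and $\sqrt{n/p}$.

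We use the matrix Bernstein inequality (Tropp 2012, Theorem 1.6). Let $H_a$ be independent centered $d_1\times d_2$ matrices with $\|H_a\|\le h$, and let $v$ bound the norms of $\sum\mathbb EH_aH_a^\top$ and $\sum\mathbb EH_a^\top H_a$. Then
$$\mathbb P\Big(\big\|\sum H_a\big\|\ge x\Big)\le(d_1+d_2)\exp\{-x^2/(2v+2hx/3)\}.$$

Let $F$ and $Z$ be fixed matrices with $p$ and $n$ rows, respectively, with rows of bounded norm and at most $n$ columns. Let $D$ be the frequency matrix of a block of length $N_0$. Write $F^\top(D-D^*)Z$ as a sum over the observed words. Each term has norm at most $C/N$. Since $\sum_iD^*_{ji}\le Cn/p$, the two variances are at most $Cn\|F\|^2/(pN)$ and $C\|Z\|^2/N$. Hence it is likely that
$$\|F^\top(D-D^*)Z\|\le C\sqrt{L/N}\,\big(\sqrt{n/p}\,\|F\|+\|Z\|\big)+CL/N.\tag{6}$$
If $F$ has one column, the term $\|Z\|$ can be dropped, because the trace of the second variance equals the first variance.

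*Step 1: embeddings with bounded rows.* Taking identity matrices in (6) gives $\|D^{(1)}-D^*\|\le C\sqrt{L/N}\sqrt{n/p}$. Let $\hat U_1,\hat U_2$ contain the top $K$ left and right singular vectors of $D^{(1)}$. By the sine theorem of Wedin (1972), there are orthonormal bases $U_1,U_2$ of the column and row spaces of $D^*$ such that
$$\|\hat U_a-U_a\|\le C\|D^{(1)}-D^*\|/\sqrt{n/p}\le1/8,\qquad a=1,2.$$
Up to a rotation, $U_1=B(B^\top B)^{-1/2}$, so its rows have norm at most $C\sqrt{K/p}$. Likewise, the rows of $U_2$ have norm at most $C\sqrt{K/n}$.

Replace $\hat U_a$ by a nearest matrix, in spectral norm, that obeys the same row bound. This is a convex program, and its solution is within $1/4$ of $U_a$. Multiply the two solutions by $\sqrt{p/K}$ and $\sqrt{n/K}$, and call the results $F$ and $Z$. Their rows are bounded, $\|F\|\le2\sqrt{p/K}$ and $\|Z\|\le2\sqrt{n/K}$. Since $B=U_1U_1^\top B$ and $V=VU_2U_2^\top$, all singular values of
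$$Q=\tfrac KnVZ\qquad\text{and}\qquad\Gamma=\tfrac KpF^\top BQ$$
lie in an interval $[\sigma_-,\sigma_+]$ with positive constant endpoints.

*Step 2: embedded words.* Put
$$H=\tfrac pnD^{(2)}Z,\qquad\hat f_j=\tfrac pn\textstyle\sum_iD^{(2)}_{ji},\qquad\hat\Gamma=\tfrac KpF^\top H.$$
Their conditional means are $BQ$, $f_j$ and $\Gamma$. Apply (6) to $(e_j,Z)$, $(e_j,\mathbf 1_n)$ and $(F,Z)$. Each row of $H$, each $\hat f_j$, and $\hat\Gamma$ is then within $C\delta$ of its mean. Writing $\theta_j=\tilde A_{j\cdot}^\top$ and $y_j=H_{j\cdot}^\top/\hat f_j$, we obtain
$$\|y_j-Q^\top\theta_j\|\le\eta:=C\delta.$$

*Step 3: vertices.* We use the robust-loner argument of Arora, Ge, Kannan, and Moitra (2012). Let $\lambda=2+10\sigma_+/\sigma_-$. Call $j$ *extreme* if $y_j$ is farther than $2\eta$ from the convex hull of $\{y_{j'}:\|y_{j'}-y_j\|>\lambda\eta\}$.

Suppose that $j\in P_k$. Every $j'$ in this set has $\|\theta_{j'}-e_k\|\ge10\eta/\sigma_-$, so $1-\theta_{j'k}\ge5\eta/\sigma_-$. The last inequality is preserved by convex combinations. The distance from $y_j$ to the hull is therefore at least $5\eta-2\eta$, and $j$ is extreme.

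Conversely, suppose that $y_j$ is farther than $\lambda\eta$ from the points of all anchor words. The hull then contains those points, and hence a point within $2\eta$ of $y_j$. So $j$ is not extreme.

It follows that every extreme point is within $(\lambda+1)\eta$ of some $q_k=Q^\top e_k$, and that every $q_k$ has such a point near it. The $q_k$ are at least $\sigma_-$ apart, so the extreme points form $K$ separated clusters. Choose one point $\hat q_k$ from each.

Let $\hat\theta_j$ minimize $\|y_j-\sum_k\theta_k\hat q_k\|$ over probability vectors $\theta$. Comparison with $\theta_j$ gives $\|Q^\top(\hat\theta_j-\theta_j)\|\le C\delta$. Hence $\hat B_{jk}=\hat f_j\hat\theta_{jk}$ has error at most $C\delta$.

*Step 4: document scores.* Let $g_k=F\hat\Gamma^{-\top}\hat q_k$. Its entries are bounded, and
$$g_k^\top D^*=\hat q_k^\top\hat\Gamma^{-1}\Gamma Q^{-1}V.$$
The row vector multiplying $V$ is within $C\delta$ of $e_k^\top$, and the columns of $V$ have bounded norm. This proves the claims for $g_k$. Finally, set $\hat V_{ki}=g_k^\top D^{(3)}_{\cdot i}$ and apply Hoeffding's inequality. ∎

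### A.2. Two Lemmas on a Single Round

We work on the event of Proposition 3.1. On this event, $B^-\le B\le B^+$ and $P_k\subset J_k^0$. Also,
$$\{i:W_{ki}\ge\kappa\}\subset\mathcal C_k\subset\{i:V_{ki}\ge\kappa^2/4\}.$$
It follows that $|\mathcal C_k|\le Cn/K$. For $S=S(k,T)$, the quantities in (3) satisfy $G_k\ge\kappa^3/16$ and $G_l\le1$ for all $l$.

For $\varepsilon>0$, call a nonnegative matrix $\underline B$ *$\varepsilon$-accurate* if $\underline B\le B$ and if $\underline B_{jk}=0$ implies $B_{jk}\le\varepsilon$. Let $\rho_r$ and $\Lambda_r$ be defined as $\rho$ and $\Lambda$, with $N_r$ in place of $N$.

*Lemma A.1.* Suppose that round $r$ starts from an $\varepsilon$-accurate matrix. For each pair $(k,T)$, it is likely that $S(k,T)$ is defined and
$$\sum_{l\in T}G_l\le C(\varepsilon+\rho_r).$$
If $r=R$ and $\varepsilon\le C'\rho$, the bound improves to $C''(\rho e^{-c\Lambda(b)}+\delta^2)$, where $C''$ may depend on $C'$.

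*Proof.* Accuracy gives $P_l\subset J_l$. Since $\mathbb E\zeta_{li}=|J_l|^{-1}\sum_{j\in J_l}(BV)_{ji}$, it also gives
$$\tfrac{\kappa^2}2V_{li}\le\mathbb E\zeta_{li}\le\kappa^{-2}V_{li}+\varepsilon/\kappa.\tag{7}$$
Say that $i\in\mathcal C_k$ *passes* if $\xi_{li}\le C_2/\sqrt{N_r}$ and $\zeta_{li}\le8s\varepsilon/\kappa$ for all $l\in T$. Given the past, these events are independent across documents.

Consider a document supplied by Assumption 4. By (7) and Markov's inequality, it meets the conditions on $\zeta$ with probability at least $7/8$. By Hoeffding's inequality and $\delta\le N_r^{-1/2}$, the same is true for $\xi$ when $C_2$ is large. A Chernoff bound now shows that it is likely that at least $n_0$ documents pass. In that case $S(k,T)$ is defined and all its members pass. With $u_i=\max_{l\in T}V_{li}$, we get
$$\sum_{l\in T}G_l\le\frac{sK}n\sum_{i\in\mathcal C_k}u_i\,1\{i\text{ passes}\}.\tag{8}$$

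Now take any $i\in\mathcal C_k$ with $u_i>0$, and let $l$ attain $u_i$. Hoeffding's inequality for $\xi_{li}$ bounds the probability of passing by $Ce^{-cN_ru_i^2}$.

If $u_i\ge C_5\varepsilon$, where $C_5=32s/\kappa^3$, passing also forces $\zeta_{li}\le\frac12\mathbb E\zeta_{li}$. The binomial count behind $\zeta_{li}$ has mean at least $N_r\alpha W_{li}\ge\kappa N_r\alpha u_i$, because $P_l\subset J_l$. The Chernoff bound gives probability at most $e^{-cN_r\alpha u_i}$. Taking the geometric mean of the two bounds yields
$$\mathbb P(i\text{ passes})\le Ce^{-2c_1\Lambda_r(u_i)}\qquad\text{if }u_i\ge C_5\varepsilon.\tag{9}$$

Let $U_i=u_i1\{i\text{ passes},\,u_i\ge C_5\varepsilon\}$. A nonzero $u_i$ is at least $\kappa b$, and $u/\rho_r\le\Lambda_r(u)+1$. Therefore
$$\mathbb Ee^{c_1U_i/\rho_r}\le1+Ce^{-c_1\Lambda_r(\kappa b)}.$$
By independence and the exponential Markov inequality, it is likely that
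$$\frac Kn\sum_{i\in\mathcal C_k}U_i\le C\rho_r\Big(e^{-c_1\Lambda_r(\kappa b)}+\frac{KL}n\Big).\tag{10}$$
The documents with $u_i<C_5\varepsilon$ contribute at most $C\varepsilon$ to (8). This proves the first claim.

Suppose now that $r=R$ and $\varepsilon\le C'\rho$. By (2), $\Lambda_R(u)$ is bounded for $u<C_5\varepsilon$. So (9) holds for every $u_i$, with a larger leading constant, and (10) holds with the restriction $u_i\ge C_5\varepsilon$ removed from $U_i$. The second claim follows because $\rho_R\asymp\rho$, $\Lambda_R(\kappa b)\ge c\Lambda(b)$, and
$$\rho KL/n\le KL/(\alpha nN)\le\delta^2/\kappa.\qquad∎$$

*Lemma A.2.* Suppose that $\sum_{l\in T}G_l\le\ell$ for all pairs in round $r$, and put $\omega(x)=\delta_r\sqrt x+\delta_r^2$. On an intersection of likely events, one for each word and pair, the new bounds satisfy
$$\underline B_{jk}\le B_{jk}\le\overline B_{jk},\qquad\overline B_{jk}-\underline B_{jk}\le C\omega(B_{jk}+\ell).$$
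In particular, the new $\underline B$ is $C\omega(\ell)$-accurate.

*Proof.* The pools are independent of $X'$. So $nN_rY_j/p$ is conditionally a sum of independent Bernoulli variables, and $\mathbb EY_j=\mu_j$. By Bernstein's inequality, it is likely that $|\sqrt{Y_j}-\sqrt{\mu_j}|\le\delta_r$. The functions $\psi_\pm(x)=(\sqrt x\pm2\delta_r)_+^2$ are nondecreasing, and they satisfy
$$\psi_-(\mu_j)\le\mu_j^-\le\mu_j\le\mu_j^+\le\psi_+(\mu_j),\qquad|\psi_\pm(x)-x|\le4\omega(x).$$

We have $\mu_j\ge B_{jl}G_l$ for every $j$, with equality for an anchor word $j_0\in P_l\subset J_l^0$. Consequently,
$$\min_{j\in J_l^0}\frac{\psi_-(B_{jl}G_l)}{B^+_{jl}}\le G_l^-\le G_l\le G_l^+\le\frac{\psi_+(B_{j_0l}G_l)}{B^-_{j_0l}}.$$
The denominators are at least $\kappa^2/2$ and are within $2C_1\delta$ of the true entries. Since $\delta G_l\le\omega(G_l)$, we obtain $|G_l^\pm-G_l|\le C\omega(G_l)$. Also, $\delta_r^2\le C(\log N)/N$ is small. Hence $G_k^-\ge c$ and
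$$|G_k^\pm-G_k|\le C\delta_r,\qquad\Big|\sum_{l\in T}(B^\pm_{jl}G_l^\pm-B_{jl}G_l)\Big|\le C\omega(\ell).\tag{11}$$

Fix $(j,k)$, and for each $T$ put
$$x_T=B_{jk}G_k+\sum_{l\in T}B_{jl}G_l\le C(B_{jk}+\ell).$$
Then $\mu_j\ge x_T$, with equality for $T_0=\mathrm{supp}(A_{j\cdot})\setminus\{k\}$. The set $T_0$ is allowed by Assumption 3.

Every fraction in the definition of $\overline B_{jk}$ is at least $B_{jk}$, because $\mu_j^+\ge x_T$. The fraction for $T_0$ is at most $B_{jk}+C\omega(B_{jk}+\ell)$, by $\mu_j^+\le\psi_+(x_{T_0})$ and (11).

In the definition of $\underline B_{jk}$, the fraction for $T_0$ is at most $B_{jk}$. Every fraction is at least $B_{jk}-C\omega(B_{jk}+\ell)$, by $\mu_j^-\ge\psi_-(x_T)$ and (11).

Finally, $\underline B_{jk}=0$ implies $B_{jk}\le C\delta_r\sqrt{B_{jk}}+C\omega(\ell)$, and so $B_{jk}\le C\omega(\ell)$. ∎

### A.3. Proofs of Theorems 5.1, 4.1, and 4.2

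*Proof of Theorem 5.1.* The initial matrix is $\varepsilon_0$-accurate with $\varepsilon_0=2C_1\delta$. By the two lemmas, the output of round $r$ is $\varepsilon_r$-accurate, where
$$\varepsilon_r=C\big(\delta_r\sqrt{\varepsilon_{r-1}+\rho_r}+\delta_r^2\big).$$
We have $N_r\ge2^{r-R}N/16$. By (2), both $\delta_r^2$ and $\rho_r$ are at most $C2^{R-r}\rho$. Thus $x_r=\max(1,\varepsilon_r/\rho)$ satisfies
$$x_r\le C2^{R-r}\sqrt{x_{r-1}},\qquad x_0\le N.$$
Taking logarithms and iterating gives
$$\log x_{R-1}\le2^{-(R-1)}\log N+\sum_{a\ge0}2^{-a}\{\log C+(a+1)\log2\}\le C.$$
The last round therefore starts with $\varepsilon\le C\rho$. By the second part of Lemma A.1, Lemma A.2 applies with $\ell=C(\rho e^{-c\Lambda(b)}+\delta^2)$. Since $\delta_R\asymp\delta$,
$$\underline B_{jk}\le B_{jk}\le\overline B_{jk},\qquad\overline B_{jk}-\underline B_{jk}\le C\varphi_c(B_{jk}).\tag{12}$$
Dividing by the bounds for $f_j\asymp1$ preserves coverage. It changes the length by a constant factor and an additive term $C\delta B_{jk}\le C\delta\sqrt{B_{jk}}$. Since $B_{jk}\asymp\tilde A_{jk}$, the theorem follows. ∎

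*Proof of Theorem 4.1.* Write $\theta=\tilde A_{jk}$. Theorem 5.1 gives $\theta-C\varphi_c(\theta)\le\hat M_{jk}\le\theta$. If $\theta\le t$, the error is at most $C\varphi_c(t)$. If $\theta>t$, then
$$\hat M_{jk}\ge t+(\theta-t)-C\delta\sqrt{\theta-t}-C\varphi_c(t)\ge t-C^2\delta^2/4-C\varphi_c(t).$$
The clipped error is also always at most $t$, which proves (i). If $\hat M_{jk}=0$, then $\theta\le C\delta\sqrt\theta+C\varphi_c(0)$, so $\theta\le C\varphi_c(0)$. This proves (ii). ∎

If $W$ is known, match the labels by comparing $\hat V$ with $V$, and choose the pools of the last round directly from Assumption 4. Lemma A.2 then applies with $\ell=0$. This gives the upper bounds in Remark 5.

*Proof of Theorem 4.2.* By (12) and (2), $\hat\varepsilon_l\le C\rho$. Also, (7) holds with $\hat\varepsilon_l$ in place of $\varepsilon$. Since $|J_l|\ge|P_l|\ge\kappa\alpha p/K$, the number $v_l=pL/(K|J_l|N)$ is at most $L/(\kappa\alpha N)$. By Bernstein's inequality, it is likely that
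$$\tfrac12\mathbb E\zeta_{li}-C_4v_l\le\zeta_{li}\le2\mathbb E\zeta_{li}+C_4v_l.$$
Neither test in Algorithm 2 therefore selects a zero weight. The first test selects every $W_{li}\ge C\sqrt{L/N}$. Since $\rho\le1/(\alpha N)$, the second selects every $W_{li}\ge CL/(\alpha N)$. One of these inequalities holds whenever $\Lambda(W_{li})$ is a large enough multiple of $L$. ∎

### A.4. The Construction for the Lower Bounds

Let $d=\lfloor p/K\rfloor$. Split the vocabulary into sets $\mathcal V_1,\dots,\mathcal V_K$ of size $d$ or $d+1$. Split the documents into sets $\mathcal D_1,\dots,\mathcal D_K$ whose sizes differ by at most one.

Group the topics into couples. If one topic $k$ is left over, let it be uniform on $\mathcal V_k$, and give the documents in $\mathcal D_k$ the weight vector $e_k$. We describe the couple $(1,2)$; the others are built in the same way.

*The topics.* Put $\bar\alpha=\alpha+N^{-1/2}$ and $q=\lceil2\bar\alpha d\rceil$. Then $2q\le d$, and $q\le C\bar\alpha d$ because $\alpha\ge\kappa K/p$. Split $\mathcal V_2$ into $\mathcal P,\mathcal Q,\mathcal R$ with $|\mathcal P|=|\mathcal Q|=q$.

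Let $0<h\le x\le1/4$. In the base matrix $A^0$, topic 2 is uniform on $\mathcal V_2$. Topic 1 gives each word of $\mathcal P$, $\mathcal Q$ and $\mathcal R$ the mass $0$, $x/d$ and $1/(4d)$, respectively. Its remaining mass, which is at least $2/3$, is uniform on $\mathcal V_1$.

Call the words of $\mathcal Q$, over all couples, *candidates*. Their number is
$$m=\lfloor K/2\rfloor q\ge\bar\alpha p/3.$$
For a candidate $j$, obtain $A^j$ from $A^0$ by moving mass $h/d$ from word $j$ to a fixed word $j^*\in\mathcal V_1$, within the first topic of its couple.

All these matrices have at most two nonzero entries per row, and their row sums lie in $[K/(2p),2K/p]$. The anchor masses of the two topics are at least $2/3$ and $q/(d+1)\ge\alpha$. Summing the rows over $\mathcal V_1$ and over $\mathcal V_2$ gives
$$\begin{pmatrix}1-\beta&0\\\beta&1\end{pmatrix},\qquad0\le\beta\le1/3,\tag{13}$$
whose smallest singular value is at least $1/2$. By the Cauchy–Schwarz inequality, $\|Av\|^2\ge\|v\|^2/\{4(d+1)\}$ for all $v$. So all the conditions on $A$ hold.

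*The documents.* Let $u=0$ or $u=\max(b,\rho)$, so that $u\le1/100$. Documents in $\mathcal D_2$ have weight vector $e_2$. Each document in $\mathcal D_1$ independently has weight vector
$$e_1\qquad\text{or}\qquad(1-u)e_1+ue_2,$$
with equal probabilities.

With probability at least $1-Ke^{-cn/K}\ge7/8$, every topic has at least $n/(4K)$ pure documents. On this event, $(A^j,W)\in\Theta(\alpha,b)$ for all $j$. For every realization of $W$, a word of $\mathcal V_2$ with mass $y/d$ in topic 1 has normalized entry
$$\frac y{y+\gamma},\qquad\gamma=\frac{d\,\pi_2}{|\mathcal V_2|\,\pi_1}\in[0.9,1.1].\tag{14}$$
This is the second largest entry of its row.

Let $\mathbb P_j$ be the law of the word sequences under $A^j$, averaged over $W$. Define $\mathbb P_0$ in the same way from $A^0$.

*Lemma A.3.* Assume (1) and (5). There are constants $c_*,C_*$ such that, if
$$h^2\le c_*\delta^2(x+u)e^{-C_*\Lambda(u)},\tag{15}$$
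then no procedure identifies a uniformly chosen candidate $j$ from $\mathbb P_j$ with probability above $1/8$.

*Proof.* Both $\mathbb P_j$ and $\mathbb P_0$ are products over documents. They differ only on the set $\mathcal D_1$ of the couple containing $j$. Put
$$\nu_0=A^0_{\cdot1},\qquad\nu_1=(1-u)A^0_{\cdot1}+uA^0_{\cdot2},\qquad\Delta_0=\tfrac hd(e_{j^*}-e_j),\qquad\Delta_1=(1-u)\Delta_0.$$
A document in $\mathcal D_1$ has law $\frac12\sum_{a=0}^1\nu_a^{\otimes N}$ under $\mathbb P_0$, and law $\frac12\sum_{a=0}^1(\nu_a+\Delta_a)^{\otimes N}$ under $\mathbb P_j$.

All these vectors are supported in $\mathrm{supp}(\nu_1)$. On that set use the inner product $\langle f,g\rangle_*=\sum fg/\nu_1$, and on sequences use its tensor power.

For $u>0$, the $2q$ words of $\mathcal P\cup\mathcal Q$ have $\nu_1\ge u/(d+1)$, and the other words of the couple have $\nu_1\ge c/d$. Also $|\nu_0-\nu_1|\le u/d$ everywhere. Hence
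$$N\|\nu_0-\nu_1\|_*^2\le CN(u^2+\bar\alpha u)\le C(\Lambda(u)+1).\tag{16}$$
This bound is trivial for $u=0$. Moreover,
$$z:=\|\Delta_0\|_*^2\le\frac{Ch^2}{d(x+u)}.\tag{17}$$
By (15) and (2), $Nz\le1$ when $c_*$ is small.

Fix $a\in\{0,1\}$. For $\lambda\in[0,1]$, let $\nu=\nu_a+\lambda\Delta_a$ and $v=\|\nu-\nu_1\|_*^2$. Then $Nv\le C(\Lambda(u)+1)$. Since $\nu$ sums to one and $\Delta_a$ sums to zero,
$$\|\nu\|_*^2=1+v,\qquad\langle\nu,\Delta_a\rangle_*^2=\langle\nu-\nu_1,\Delta_a\rangle_*^2\le vz.$$
The product rule gives
$$\|\partial_\lambda\nu^{\otimes N}\|_*^2\le Nz(1+v)^{N-1}+N(N-1)vz(1+v)^{N-2}\le Nze^{2Nv}.$$
Integrating over $\lambda$, we obtain
$$\|(\nu_a+\Delta_a)^{\otimes N}-\nu_a^{\otimes N}\|_*^2\le CNze^{C_*\Lambda(u)}.$$

The law of a document under $\mathbb P_0$ is at least $\frac12\nu_1^{\otimes N}$. Its chi-squared divergence is therefore at most the sum of the last bound over $a=0,1$. The Kullback–Leibler divergence is at most the chi-squared divergence and adds over documents. So
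$$\mathrm{KL}(\mathbb P_j\,\|\,\mathbb P_0)\le C\frac{nN}p\,\frac{h^2}{x+u}\,e^{C_*\Lambda(u)}\le Cc_*L.$$
By Fano's inequality, the probability of identifying $j$ is at most
$$\frac{\max_j\mathrm{KL}(\mathbb P_j\,\|\,\mathbb P_0)+\log2}{\log m}.$$
Condition (5) gives $\log m\ge\kappa L/2$. The ratio is at most $1/8$ when $c_*$ is small. ∎

### A.5. Proofs of Theorems 4.3, 5.2, and 4.4

Suppose that success in a statistical task identifies the perturbed candidate. Under (15), the task then fails with probability at least $7/8$ on average. The parameters lie outside $\Theta(\alpha,b)$ with probability at most $1/8$. So the task fails with probability at least $3/4$ at some point of $\Theta(\alpha,b)$. It remains to choose $(u,x,h)$ for each task.

*Proof of Theorem 4.3(i).* The second largest entry of a row is unchanged by relabeling and is 1-Lipschitz in the maximum norm. For $x\le t/4$, the candidate entries in (14) are below $t$. An estimator with loss $\mathcal L_t$ therefore estimates each of them within $\mathcal L_t$.

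First take $u=0$, $x=t/4$ and $h=\min\{x,\delta\sqrt{c_*x}\}$. Then (15) holds and $W$ is deterministic. By (14), the perturbed candidate falls below its known base value by at least $0.4h$, and the other candidates keep their base values. A loss below $h/5$ identifies $j$. This gives a lower bound of order $\min\{t,\delta\sqrt t\}$, which has the same order as $\min\{t,\delta\sqrt t+\delta^2\}$.

Next take $u=\max(b,\rho)$ and
$$x=h=\min\Big\{t/4,\ c\,\delta\sqrt{\rho e^{-C_*\Lambda(b)}}\Big\}.$$
By (2), $\Lambda(u)\le\Lambda(b)+1$, so (15) holds for small $c$. The entry (14) is zero for the perturbed candidate and at least $h/2$ for every other candidate. A loss below $h/5$ again identifies $j$.

The larger of the two lower bounds is at least $c\min\{t,\varphi_{C_*}(t)\}$. ∎

*Proof of Theorem 4.3(ii) and Theorem 5.2.* Take $x=h=c\varphi_{C_*}(0)$. Use $u=0$ if $\delta^2$ is the larger term in $\varphi_{C_*}(0)$, and use $u=\max(b,\rho)$ otherwise. In both cases (15) holds for small $c$, and all nonzero entries of $\tilde A$ are at least $h/2$.

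The perturbed word is the only candidate that is an anchor word. So either the support or the anchor set identifies it.

For Theorem 5.2, suppose that all intervals cover and that those at zero entries are shorter than $h/2$. The perturbed word is then the only candidate whose second largest right endpoint is below $h/2$. So the intervals identify it. ∎

The constructions with $u=0$ use a single known $W$. They give the lower bounds in Remark 5, with $x=h=c_*\delta^2$ for support recovery.

*Proof of Theorem 4.3(iii).* Take $x=h=c\delta$, and give every document of $\mathcal D_1$ the weight vector $\frac34e_1+\frac14e_2$. Assumptions 1–3 hold, with the conditioning of $W$ following from (13) at $\beta=1/4$. Now $1\le\gamma\le2$, so all nonzero entries of $\tilde A$ are at least $h/3$.

By (17) with $u=1/4$,
$$\mathrm{KL}(\mathbb P_j\,\|\,\mathbb P_0)\le|\mathcal D_1|Nz\le Cc^2L.$$
Fano's inequality applies as in Lemma A.3, and the perturbed word is again the only anchor word among the candidates. ∎

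*Proof of Theorem 4.4.* Fix $A=A^0$ with $x=1/4$. In every couple, give $\lfloor|\mathcal D_1|/2\rfloor$ documents of $\mathcal D_1$ the weight vector $(1-b)e_1+be_2$, and let all other documents be pure. Call this matrix $W^0$.

For each mixed document $i$, obtain $W^i$ by making that document pure in the first topic of its couple. There are at least $n/12$ such documents, and each $(A,W^i)$ lies in $\Theta(\alpha,b)$. The support of $W^i$ identifies $i$, even up to relabeling.

By (16) with $u=b$, the Kullback–Leibler divergence of the law under $W^i$ from the law under $W^0$ is at most $C(\Lambda(b)+1)$. If $\Lambda(b)\le cL$ with $c$ small, Fano's inequality bounds the average probability of success by $1/4$. ∎
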